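# Submodular Multi-Label Learning from One Positive Label per Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that multi-label classifiers with submodular label interactions can be learned efficiently when each training instance reveals only one of its true labels, chosen uniformly at random. The learner never sees two labels together, an absent label, or the number of true labels. If some model in the class fits the hidden label sets with a margin, the expected F-score tends to 1 at rate $N^{-1/2}$ on every distribution, with polynomial dependence on the inverse margin. Margin violations and departures from uniform reporting add to the loss in proportion to their size. For pairwise models a step costs one maximum flow and one projection. The margin assumption can be dropped when the labels come from a model in the class whose common threshold has been slightly shifted at random. We also give a test that bounds the F-loss of any predictor from such data, provided the class fits them. Finally, we show that the rate is essentially optimal for efficient statistical query algorithms, and that under a lattice assumption the result fails for some non-submodular models with efficient prediction.

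## 1 Introduction

A multi-label classifier should be precise, should have good recall, and should exploit the tendency of some labels to occur together. Petterson and Caetano [1] pursued these goals with a model whose pairwise interactions are submodular, so that prediction is a graph cut. They trained it for the F-score with a structured support vector machine [2]. Their method needs the complete label set of every training instance, both to count co-occurrences and to generate constraints.

Complete label sets are often unavailable. An annotator who is shown a ship on the ocean writes *ship* and moves on. Many multiclass datasets are in fact multi-label datasets of this kind [3]. Such data seem to lack what the model needs. They contain no co-occurrences from which to learn interactions. They also give no direct evidence about precision, since no example ever contradicts the classifier that predicts every label.

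In this paper we prove that these data suffice, and that the learning can be done efficiently. We assume that the reported label is drawn uniformly from the true ones, and we quantify the cost when it is not.

* **Learning (Theorem 1).** We give an online algorithm whose expected average F-loss is at most twice the structured hinge loss of any model in a bounded class, plus $O(N^{-1/2})$. The hinge loss is that of [1] with the score divided by the number of true labels. The theorem covers submodular interactions of any order that are linear in a given feature map. For $V$ independent halfspaces with margin $\gamma$, it gives F-loss $\epsilon$ from $O(V/(\gamma^4\epsilon^2))$ examples.
* **No margin (Theorem 3).** Every predictor in the class with nonempty outputs can be learned in polynomial time, on every distribution, after its common threshold is shifted by a random amount of inverse polynomial size.
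* **Validation (Theorem 4).** If the class fits the data, one empirical average bounds the F-loss of an arbitrary predictor from above and below.
* **Limits (Theorems 5 and 6).** Under a lattice assumption, submodularity cannot be weakened to efficient prediction. Efficient statistical query algorithms cannot improve the exponent in $1/\epsilon^2$.

The algorithm rests on two ideas. First, the flow that certifies a minimum cut divides the features of the predicted set among individual labels, which makes the update linear in the hidden label set. Second, a suitable weighting of the predicted labels stands in for the unknown number of true labels.

**Related Work.** The closest theoretical work is by Cohen, Mansour, Moran and Shao [4], who study the same supervision for finite hypothesis classes. In the realisable case they obtain good precision and recall from $O(\log|\mathcal H|/\epsilon)$ examples by searching over the class. To our knowledge, no distribution-free algorithm polynomial in the dimension, the number of labels and the inverse margin was known, even for independent halfspaces.

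Practical methods for single positive labels appear in [3, 5]. Treating the reported label as a multiclass target is consistent for recall at a given set size [6], but it does not choose that size. Standard positive-unlabelled learning [7] assumes a constant probability of revealing a positive. Here that probability is $1/|y|$, which is hidden and varies with the instance.

Submodular models are trained from complete label sets in [1, 8, 9]. With complete label sets, the structured perceptron [10] already avoids constraint generation. Partial annotations are handled in [11] through a non-convex objective.

Several of our tools are classical. The division of a score among labels comes from Edmonds' min–max theorem [12], and dual variables of inference have been used in training before [13]. Our weighting is chosen to satisfy Blackwell's condition [14], as in regret matching [15], and the outer loop is online gradient ascent [16]. Theorem 5 uses a shifting trick from key-dependent encryption [17]. Theorem 6 uses the method of [18] and parallels a known gap for random classification noise [19].

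## 2 The Model

An instance is a point $x$, and its label set is a nonempty $y\subseteq\{1,\dots,V\}$. We identify sets with their indicator vectors. Predictions may be empty.

### 2.1 The Loss Function and the Supervision

As in [1], the loss of a prediction $\hat y$ is one minus its F-score:
$$\Delta(y,\hat y)=1-\frac{2|y\cap\hat y|}{|y|+|\hat y|}=\frac{|y\,\triangle\,\hat y|}{|y|+|\hat y|}. \tag{1}$$
In particular $\Delta(y,\emptyset)=1$.

Learning proceeds in rounds $n=1,\dots,N$. The environment chooses an instance $x^n$, a nonempty label set $y^n$ and a distribution $q^n$ on labels, possibly depending on earlier rounds. The learner sees $x^n$, predicts $\hat y^n$, and receives one label $i_n\sim q^n$. It observes nothing else, not even its own loss.

Write $U_y$ for the uniform distribution on $y$, and let $\eta_n$ be the total variation distance between $q^n$ and $U_{y^n}$. We say that reporting is *uniform* when every $\eta_n$ is zero. Positive values allow for biased annotators and wrong labels.

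### 2.2 Feature Maps and Parameterisation

The score of a label set is $s_\theta(x,y)=\langle\theta,\phi(x,y)\rangle$, where $\phi(x,y)\in\mathbb R^d$ and $\phi(x,\emptyset)=0$. The parameter ranges over a closed convex set $\Theta$ containing $0$. We call the model *submodular* if the energy $-s_\theta(x,\cdot)$ is submodular for all $x$ and all $\theta\in\Theta$. This means that the gain $s_\theta(x,y\cup\{i\})-s_\theta(x,y)$, for $i\notin y$, is nondecreasing in $y$.

Our bounds use three constants $\Lambda,R>0$ and $B\ge1$. For all $x$, $y$, $i$ and $\theta\in\Theta$ they satisfy
$$\|\theta\|\le\Lambda,\qquad \|\phi(x,y\cup\{i\})-\phi(x,y)\|\le R,\qquad |s_\theta(x,y\cup\{i\})-s_\theta(x,y)|\le B. \tag{2}$$
One can always take $B=\max(1,\Lambda R)$, but $B$ is often much smaller.

The pairwise model of [1] has $x\in\mathbb R^D$ and
$$s_\theta(x,y)=\sum_i A_{ii}y_i+\sum_{i<j}A_{ij}y_iy_j,\qquad A_{ii}=\langle\theta_i,x\rangle,\quad A_{ij}=C_{ij}\theta_{ij}, \tag{3}$$
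with $\theta_{ij}\ge0$. In [1] the $C_{ij}$ are co-occurrence counts. These are unavailable here, so we allow any fixed nonnegative constants, for example $C_{ij}=1$. We may take $R^2=\sup\|x\|^2+\max_i\sum_{j\ne i}C_{ij}^2$, where $C_{ji}=C_{ij}$.

We measure the fit of a parameter to an example by the *slack*
$$\xi(\theta;x,y)=\max_{y'}\left[\Delta(y,y')-\frac{s_\theta(x,y)-s_\theta(x,y')}{|y|}\right]\ \ge\ 0. \tag{4}$$
Without the division by $|y|$ this is the slack of [1]. If label sets have size at most $k$ and $\theta$ has zero slack in the sense of [1], then $k\theta$ has zero slack in the sense of (4). By (1), the slack is also zero under the usual Hamming margin condition
$$s_\theta(x,y)-s_\theta(x,y')\ge|y\,\triangle\,y'|\quad\text{for all }y'. \tag{5}$$
The slack appears only in the analysis and is never computed.

## 3 Learning Algorithm

Fix a threshold $0<\tau<1/2$. The parameter $\theta$ predicts
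$$h_\theta(x)\in\operatorname{argmax}_y\ \big[s_\theta(x,y)-\tau|y|\big], \tag{6}$$
with ties broken by a fixed rule. Given complete labels, a perceptron would update along $\phi(x,y)-\phi(x,\hat y)$. A single reported label only estimates $y/|y|$, so we must remove both the nonlinearity of $\phi$ and the unknown factor $|y|$.

**Shares.** We call vectors $\psi_1,\dots,\psi_V\in\mathbb R^d$ *shares* for $(x,\hat y)$ if they satisfy the following conditions.

* **(S1)** Each $\psi_i$ is a convex combination of the vectors $\phi(x,y\cup\{i\})-\phi(x,y)$ with $i\notin y$.
* **(S2)** $\sum_{i\in\hat y}\psi_i=\phi(x,\hat y)$.
* **(S3)** $\sum_{i\in y}\langle\theta',\psi_i\rangle\ge s_{\theta'}(x,y)$ for every $y$ and every $\theta'\in\Theta$.

The shares are *balanced* at $\theta$ if the numbers $r_i=\langle\theta,\psi_i\rangle$ also satisfy

* **(S4)** $r_i\ge\tau$ for $i\in\hat y$, and $r_i\le\tau$ for $i\notin\hat y$.

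Condition (S3) holds for all parameters at once, including the unknown one that fits the data. Balanced shares for $h_\theta(x)$ can be found in polynomial time in every submodular model (Lemma 8). For the pairwise model, Algorithm 2 reads them off the maximum flow.

**The Update.** Put $\alpha_i=r_i/s_\theta(x,\hat y)$ for $i\in\hat y$, and $\alpha_i=0$ otherwise. When label $i$ is reported, we move along
$$g_i=\psi_i-\alpha_i\,\phi(x,\hat y). \tag{7}$$
For uniform $i\in y$, the mean of $\alpha_i$ is $a/|y|$, where $a=\sum_{j\in y}\alpha_j\le1$. If the prediction has no false positives then $a=1$, so $\alpha_i$ is an unbiased estimate of $1/|y|$. Otherwise the estimate is too small. The missing weight $1-a$ then acts as a comparison of $y$ with the empty set, which a well-fitting model also wins. Choosing $\alpha_i$ proportional to $r_i$ makes $g_i$ orthogonal to $\theta$ whenever $i\in\hat y$.

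**Algorithm 1: Learning from one positive label**

1. Set $K=1+B/\tau$, $\lambda=\Lambda/(KR\sqrt N)$ and $\theta^1=0$.
2. For $n=1,\dots,N$:
   1. Compute $\hat y^n=h_{\theta^n}(x^n)$ and shares balanced at $\theta^n$.
   2. Predict $\hat y^n$ and receive $i_n$.
   3. Let $\theta^{n+1}$ be the Euclidean projection of $\theta^n+\lambda g_{i_n}$ onto $\Theta$.

**Algorithm 2: Prediction and shares for model (3)**

1. Set $c_i=A_{ii}-\tau+\sum_{j>i}A_{ij}$.
2. Build a network with an arc from the source to $i$ of capacity $\max(c_i,0)$, an arc from $i$ to the sink of capacity $\max(-c_i,0)$, and an arc $i\to j$ of capacity $A_{ij}$ for each $i<j$.
3. Compute a maximum flow $F$. Let $\hat y$ be the labels on the source side of a minimum cut.
4. For $i<j$, set $\sigma_{ij}=F_{ij}/A_{ij}$ if $A_{ij}>0$, and $\sigma_{ij}=\hat y_i$ otherwise.
5. Let $\psi_i$ equal $x$ in the block of $\theta_i$. In the coordinate of $\theta_{ij}$, give $C_{ij}(1-\sigma_{ij})$ to $\psi_i$ and $C_{ij}\sigma_{ij}$ to $\psi_j$. All other entries are zero.

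**Guarantees.** For a fixed $\theta^*\in\Theta$, let $\bar\Delta$, $\bar\xi$ and $\bar\eta$ be the expected averages over the $N$ rounds of $\Delta(y^n,\hat y^n)$, $\xi(\theta^*;x^n,y^n)$ and $\eta_n$.

**Theorem 1** *In every submodular model satisfying (2), for every environment and every $\theta^*\in\Theta$, Algorithm 1 satisfies*
$$(1-2\tau)\,\bar\Delta\ \le\ \bar\xi+2BK\bar\eta+\frac{K\Lambda R}{\sqrt N}.$$
*In particular, with $\tau=1/4$,*
$$\bar\Delta\ \le\ 2\bar\xi+20B^2\bar\eta+\frac{10B\Lambda R}{\sqrt N}. \tag{8}$$

All proofs are in Appendix A. The number of labels and the sizes of the label sets affect the last two terms only through $B$, $\Lambda$ and $R$.

From now on $\tau=1/4$. For i.i.d. data, the *learned predictor* is $h_{\theta^n}$ for a uniformly random $n$. Since $\theta^n$ is independent of the $n$th example, its expected test loss is $\bar\Delta$.

**Corollary 2** *Let the examples be i.i.d. with uniform reporting. Suppose that $\theta^*\in\Theta$ and a map $y^*(x)\neq\emptyset$ satisfy $\xi(\theta^*;x,y^*(x))=0$ almost surely.*

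*(a) If $y=y^*(x)$ almost surely, the learned predictor has expected loss at most $\epsilon$ once $N\ge(10B\Lambda R/\epsilon)^2$.*

*(b) For arbitrary true label sets, its expected loss is at most $82B^2\,\mathbb E\Delta(y,y^*(x))+20B\Lambda R/\sqrt N$.*

For example, suppose $\|x\|\le1$ and each label is a halfspace through the origin with margin $\gamma\le1$. Let $\Theta$ be the product of $V$ balls of radius $1/\gamma$. Then (5) holds for some $\theta^*\in\Theta$, and we can take $B=1/\gamma$, $\Lambda=\sqrt V/\gamma$ and $R=1$. Hence $100V/(\gamma^4\epsilon^2)$ examples suffice.

**Removing the Margin.** In a submodular model, one random number creates a margin on most instances at once. Let $\Theta_0$ be a closed convex cone on which the model is submodular, such as $\{\theta_{ij}\ge0\}$ in (3).

**Theorem 3** *Fix a distribution on instances, $\theta^\circ\in\Theta_0$ with $\|\theta^\circ\|\le1$, and $\rho,\epsilon\in(0,1]$. Draw $b$ once, uniformly from $[0,\rho]$, and hide it from the learner. Let the label set of $x$ be a maximiser of $s_{\theta^\circ}(x,y)+b|y|$, assumed nonempty almost surely, and let reporting be uniform.*

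*Put $M=8V/(\rho\epsilon)$. Run Algorithm 1 with the extra feature $|y|$, on the vectors of $\Theta_0\times\mathbb R$ with norm at most $\sqrt2M$. If $N\ge(40M^2(R^2+1)/\epsilon)^2$, the learned predictor has loss at most $\epsilon$ in expectation over $b$ and the training run.*

## 4 Certificate of Accuracy

Recall can be estimated from held-out single labels. Precision cannot be estimated in general [4]. When a submodular model fits the data, however, the mean update gives a usable substitute. The predictor under test need not belong to the model.

Let $h$ be any predictor. For each $x$, order the labels with those of $h(x)$ first. Put $\psi_i=\phi(x,P_i\cup\{i\})-\phi(x,P_i)$, where $P_i$ is the set of labels preceding $i$. Define $g_i$ by (7) with $\hat y=h(x)$, now taking $\alpha_i=1/|\hat y|$ on $\hat y$ and $\alpha_i=0$ elsewhere. Let $\bar g$ be the mean of $g_i$ over an instance and its reported label.

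**Theorem 4** *In a submodular model with uniform reporting, every predictor $h$ satisfies*
$$\frac{\|\bar g\|}{8R}\ \le\ \mathbb E\Delta(y,h(x))\ \le\ \Lambda\|\bar g\|+\inf_{\theta\in\Theta}\mathbb E\,\xi(\theta;x,y).$$
*With probability at least $1-\delta$, the empirical mean of $g_i$ over $m$ independent held-out examples is within $2R\big(1+\sqrt{2\ln(1/\delta)}\big)/\sqrt m$ of $\bar g$.*

Thus, if some parameter has zero slack, $\bar g=0$ exactly when $h$ is almost surely correct.

## 5 Lower Bounds

**Efficient Prediction Is Not Enough.** With complete labels, a margin and an efficient prediction routine suffice for learning [10]. With one label per instance they do not.

For even $q$, write $\lfloor c\rceil=1$ if $c\bmod q\ge q/2$, and $\lfloor c\rceil=0$ otherwise. The *learning with rounding* assumption for binary secrets states that the following holds for some even modulus $q$ with $\mathrm{poly}(d)$ bits. Let $z\in\{0,1\}^d$ be uniform. Then polynomially many pairs $(a,\lfloor a\cdot z\rceil)$, with independent uniform $a\in\mathbb Z_q^d$, are computationally indistinguishable from pairs whose second entries are independent uniform bits. For superpolynomial $q$, this follows from learning with errors with binary secrets and polynomially bounded noise [20].

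**Theorem 5** *Under this assumption there is a family of non-submodular models and data distributions, with $V=4d$, such that:*

*(a) $\phi$ can be evaluated, and $s_\theta(x,\cdot)$ maximised for every $\theta$, in polynomial time;*

*(b) $R=\sqrt d$, a parameter of norm $d^{3/2}$ has zero slack, and one completely labelled instance determines that parameter;*

*(c) for every constant $\delta>0$, no polynomial-time learner with uniform reporting outputs an efficient predictor with expected loss at most $1/3-\delta$ on every distribution in the family.*

In this family, predicting every label has loss exactly $1/3$.

**The Rate.** A statistical query algorithm sees the data only through approximate expectations. Given $f(x,i)\in[0,1]$ with mean $\mu$, the oracle $\mathrm{VSTAT}(m)$ returns any value within $\max\{1/m,\sqrt{\mu(1-\mu)/m}\}$ of $\mu$. This models the accuracy of $m$ examples [18].

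Algorithm 1 can be run in this model with $m=\mathrm{poly}(d,B,\Lambda,R)/\epsilon^2$. One replaces the update by a coordinatewise estimate of its mean, projected onto the ball of radius $KR$. An error of norm $\epsilon/\Lambda$ changes each term of (12) below by at most $2\epsilon$. The next theorem shows that the exponent 2 cannot be lowered.

**Theorem 6** *Fix $\delta\in(0,1)$, let $k\ge2$, and put $\epsilon=2^{-k}/12$. There is a family of problems with two labels, no interactions, zero slack and uniform reporting, in which $d$, $B$, $\Lambda$ and $R$ are polynomial in $k$, with the following property. Let $m\le2^{(2-\delta)k}/4$. An algorithm that reaches loss at most $\epsilon$ with probability at least $1/2$ on every member, using $\mathrm{VSTAT}(m)$, makes at least $2^{-k}(k^{\delta k}/2-1)$ queries.*

This number of queries is superpolynomial in $1/\epsilon$.

## 6 Conclusion

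One uniformly chosen true label per instance is enough to learn a large-margin submodular classifier efficiently, with a guarantee on the F-score. The duality that makes prediction exact also supplies the learning rule, and no constraint generation is needed.

Our results are theoretical, and we report no experiments. Two questions remain open. Theorem 1 charges for annotator bias, and we do not know whether a fixed but unknown preference among labels can be removed efficiently. We also do not know whether efficient learning is possible with neither a margin nor a random shift.

## Appendix A

### Proof of Theorem 1

We first construct balanced shares (Lemmas 7 and 8). We then relate the loss to the reporting distribution (Lemma 9) and show that the mean update correlates with every well-fitting parameter (Lemma 10). We suppress $x$ when it is fixed.

**Lemma 7** *For model (3), Algorithm 2 returns a maximiser in (6) and shares balanced at $\theta$.*

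**Proof** Write $c_i^\pm=\max(\pm c_i,0)$. We have
$$s_\theta(y)-\tau|y|=\sum_ic_iy_i-\sum_{i<j}A_{ij}y_i(1-y_j).$$
The cut with source side $y$ therefore has capacity $\sum_ic_i^+-(s_\theta(y)-\tau|y|)$, so $\hat y$ is a maximiser. A maximum flow saturates every arc leaving the source side of a minimum cut, and vanishes on every arc entering it.

For (S1), the vectors $\phi(y\cup\{i\})-\phi(y)$ equal $x$ in block $i$. In the pair coordinates involving $i$ they take every combination of the values $0$ and $C_{ij}$. Their convex hull is a box, which contains $\psi_i$.

Condition (S3) follows from $C_{ij}\theta'_{ij}\ge0$ and
$$y_iy_j\le(1-\sigma_{ij})y_i+\sigma_{ij}y_j.$$
For (S2) we need equality here at $y=\hat y$, which is clear when $\hat y_i=\hat y_j$. If $\hat y_i=1$ and $\hat y_j=0$, then $\sigma_{ij}=1$. If $\hat y_i=0$ and $\hat y_j=1$, then $\sigma_{ij}=0$. In both cases equality holds.

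For (S4), let $F_{\mathrm si}$ and $F_{i\mathrm t}$ be the flows from the source and to the sink. Conservation at $i$ gives
$$r_i-\tau=c_i-\sum_{j>i}F_{ij}+\sum_{j<i}F_{ji}=(c_i^+-F_{\mathrm si})-(c_i^--F_{i\mathrm t}).$$
Both brackets are nonnegative. The second is zero when $i\in\hat y$, and the first is zero when $i\notin\hat y$. ∎

For general models we use the following form of Edmonds' theorem [12, 21]. Let $G$ be submodular with $G(\emptyset)=0$, given by a value oracle. In strongly polynomial time one can find a minimiser of $G$ and a distribution on polynomially many orderings such that the numbers $z_i=\mathbb E[G(P_i\cup\{i\})-G(P_i)]$ satisfy
$$\sum_i\min(z_i,0)=\min G. \tag{9}$$

**Lemma 8** *In a submodular model, take any random ordering that lists $\hat y$ first. Then the vectors $\psi_i=\mathbb E[\phi(P_i\cup\{i\})-\phi(P_i)]$ are shares for $\hat y$. If $\hat y$ is a maximiser in (6), a random ordering giving balanced shares can be found in polynomial time.*

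**Proof** Condition (S1) is immediate, and (S2) is a telescoping sum. Gains are nondecreasing, so for every ordering
$$s_{\theta'}(P_i\cup\{i\})-s_{\theta'}(P_i)\ge s_{\theta'}((P_i\cap y)\cup\{i\})-s_{\theta'}(P_i\cap y).$$
Summed over $i\in y$, the right side telescopes to $s_{\theta'}(y)$. This proves (S3).

Now let $\hat y$ maximise $f(y)=s_\theta(y)-\tau|y|$. Apply (9) to $G=-f$ on the subsets of $\hat y$. Here $\min G=G(\hat y)=\sum_iz_i$, so every $z_i\le0$. Apply (9) again to $G(S)=f(\hat y)-f(\hat y\cup S)$ on the subsets of the complement of $\hat y$. Here $\min G=0$, so every $z_i\ge0$. Concatenate the two random orderings. In both parts $z_i=\tau-r_i$, which gives (S4). ∎

**Lemma 9** *For nonempty $y$ and any $y'$, we have $|y\setminus y'|/|y|\le2\Delta(y,y')$. If $y'$ is also nonempty, then*
$$\Delta(y,y')\le\mathrm{TV}(U_y,U_{y'})\le2\Delta(y,y').$$

**Proof** Let $t=|y\cap y'|$. Since $t\le|y'|$ and $t\le|y|$,
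$$\Delta(y,y')\ge\frac{|y|-t}{|y|+t}\ge\frac{|y|-t}{2|y|}.$$
Next, $\mathrm{TV}(U_y,U_{y'})=1-t/\max(|y|,|y'|)$. This is at least $\Delta(y,y')$ by (1). It is at most $2\Delta(y,y')$ by the first claim, applied to the larger set. ∎

**Lemma 10** *Take any shares for $\hat y$ and any $\alpha\ge0$ with $\sum_i\alpha_i\le1$, and define $g_i$ by (7). For every nonempty $y$ and every $\theta^*\in\Theta$,*
$$\mathbb E_{i\sim U_y}\langle\theta^*,g_i\rangle\ge\Delta(y,\hat y)-\xi(\theta^*;x,y).$$

**Proof** Write $s=s_{\theta^*}$, $\xi=\xi(\theta^*;x,y)$ and $a=\sum_{i\in y}\alpha_i\in[0,1]$. By (S3), the left side is at least
$$\frac{s(y)-a\,s(\hat y)}{|y|}=a\,\frac{s(y)-s(\hat y)}{|y|}+(1-a)\,\frac{s(y)-s(\emptyset)}{|y|}.$$
Apply (4) with $y'=\hat y$ and with $y'=\emptyset$. The expression is then at least $a\Delta(y,\hat y)+(1-a)-\xi$. The claim follows because $\Delta\le1$. ∎

**Proof of Theorem 1** Consider one round, and condition on everything except the reported label. Drop the index $n$.

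Suppose $\hat y\neq\emptyset$. By (S2) and (S4), $s_\theta(\hat y)=\sum_{j\in\hat y}r_j\ge\tau|\hat y|>0$. Hence $\alpha$ is a probability vector. Since $r_i\le B$ by (S1), we get $\alpha_i|\hat y|\le B/\tau$. If $\hat y=\emptyset$, then $\alpha=0$.

By (S1) and (S2), $\|\phi(\hat y)\|\le R|\hat y|$ and $|s_{\theta^*}(\hat y)|\le B|\hat y|$. In either case, therefore,
$$\|g_i\|\le KR,\qquad|\langle\theta^*,g_i\rangle|\le KB. \tag{10}$$

If $i\in\hat y$, then $\langle\theta,g_i\rangle=r_i-\alpha_is_\theta(\hat y)=0$. If $i\notin\hat y$, then $\langle\theta,g_i\rangle=r_i\le\tau$. Thus
$$\langle\theta^*-\theta,g_i\rangle\ge H(i):=\langle\theta^*,g_i\rangle-\tau\mathbf 1[i\notin\hat y].$$
Lemmas 9 and 10 give $\mathbb E_{U_y}H\ge(1-2\tau)\Delta(y,\hat y)-\xi(\theta^*;x,y)$.

Moreover $|H|\le KB$. On $\hat y$ this is (10). Elsewhere $|H|\le B+\tau\le KB$, since $B\ge1$. Replacing $U_y$ by $q$ thus changes the mean of $H$ by at most $2KB\eta$, and so
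$$\mathbb E_{i\sim q}\langle\theta^*-\theta,g_i\rangle\ge(1-2\tau)\Delta(y,\hat y)-\xi(\theta^*;x,y)-2BK\eta. \tag{11}$$

Let $g^n$ be the update in round $n$. Projection onto $\Theta$ does not increase the distance to $\theta^*$, so by (10)
$$\|\theta^{n+1}-\theta^*\|^2\le\|\theta^n-\theta^*\|^2-2\lambda\langle\theta^*-\theta^n,g^n\rangle+\lambda^2K^2R^2.$$
Summing over the rounds gives
$$\sum_{n=1}^N\langle\theta^*-\theta^n,g^n\rangle\le\frac{\Lambda^2}{2\lambda}+\frac{\lambda NK^2R^2}2=K\Lambda R\sqrt N. \tag{12}$$
Take expectations, apply (11) and divide by $N$. For $\tau=1/4$ we have $K\le5B$, which gives (8). ∎

### Proof of Corollary 2

Part (a) is (8) with $\bar\xi=\bar\eta=0$.

For part (b), the algorithm never sees the label sets, so we may apply Theorem 1 with $y^*(x^n)$ in their place. The distribution $q^n$ remains uniform on the true set. By Lemma 9, $\bar\eta\le2\,\mathbb E\Delta(y,y^*)$. Hence
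$$\mathbb E\Delta(y^*,\hat y)\le40B^2\,\mathbb E\Delta(y,y^*)+10B\Lambda R/\sqrt N.$$
Lemma 9 and the triangle inequality for total variation give $\Delta(y,\hat y)\le2\Delta(y,y^*)+2\Delta(y^*,\hat y)$. This also holds trivially when $\hat y=\emptyset$. Combining the two bounds, with $B\ge1$, proves the claim. ∎

### Proof of Theorem 3

Let $\theta^*=M(\theta^\circ,b)$, which has norm at most $\sqrt2M$. Fix $x$. The function $b'\mapsto\max_y[s_{\theta^\circ}(y)+b'|y|]$ is convex and piecewise linear, with slopes in $\{0,\dots,V\}$. It has at most $V$ breakpoints. The probability that one lies within $1/M$ of $b$ is at most $2V/(M\rho)=\epsilon/4$. In that event the slack of $\theta^*$ is at most 1, because the true set $y$ maximises its score.

Otherwise the function is affine on $[b-1/M,b+1/M]$, and $y$ is a maximiser at both endpoints. Put $f=s_{\theta^\circ}+b|\cdot|$. For every $y'$, optimality at the two endpoints gives
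$$f(y)-f(y\cup y')\ge|y'\setminus y|/M,\qquad f(y)-f(y\cap y')\ge|y\setminus y'|/M.$$
Submodularity of $-f$ gives $f(y)+f(y')\le f(y\cup y')+f(y\cap y')$. Together these imply $M(f(y)-f(y'))\ge|y\,\triangle\,y'|$. This is (5), so the slack is zero.

The slack therefore has mean at most $\epsilon/4$ over $x$ and $b$. Apply (8) for each $b$, with $\Lambda=\sqrt2M$, feature bound $\sqrt{R^2+1}$ and $B=\Lambda\sqrt{R^2+1}$. Averaging over $b$, the expected loss is at most $\epsilon/2+20M^2(R^2+1)/\sqrt N\le\epsilon$. ∎

### Proof of Theorem 4

The $\psi_i$ are shares by Lemma 8. For each $\theta\in\Theta$, Lemma 10 gives
$$\mathbb E\Delta-\mathbb E\xi\le\langle\theta,\bar g\rangle\le\Lambda\|\bar g\|.$$

For the lower bound, note that $\|g_i\|\le2R$. If $\hat y\ne\emptyset$, then (S2) shows that $g_i$ has mean zero under $U_{\hat y}$. By Lemma 9,
$$\|\mathbb E_{U_y}g_i\|\le4R\,\mathrm{TV}(U_y,U_{\hat y})\le8R\,\Delta(y,\hat y).$$
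If $\hat y=\emptyset$, the final bound holds because $\Delta=1$. Now average over examples.

The empirical mean has expected distance at most $2R/\sqrt m$ from $\bar g$. Changing one example changes this distance by at most $4R/m$. McDiarmid's inequality gives the last claim. ∎

### Proof of Theorem 5

Let $d\ge2$. An instance is $x=(a_1,\dots,a_d)$, with independent uniform $a_j\in\mathbb Z_q^d$. For $z\in\{0,1\}^d$, let $w\in\{0,1\}^{2d}$ consist of the pairs
$$\lfloor a_j\cdot z\rceil,\qquad\lfloor(a_j+\tfrac q2e_j)\cdot z\rceil,\qquad j=1,\dots,d.$$
The two bits of pair $j$ differ exactly when $z_j=1$. The labels are the pairs $(l,\beta)\in\{1,\dots,2d\}\times\{0,1\}$, and the true set is $y_z(x)=\{(l,w_l):l\le 2d\}$. It has size $2d$ and determines $z$.

Put $\phi(x,y)=2z-\mathbf 1$ if $y=y_z(x)$ for some $z$, and $\phi(x,y)=0$ otherwise. To evaluate $\phi$, decode $z$ and check the encoding. To maximise $s_\theta$, encode the vector $z_j=\mathbf 1[\theta_j>0]$. This proves (a).

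All encodings have the same size, so we may take $R=\sqrt d$. With $\theta^*=d(2z-\mathbf 1)$, the true set has score $d^2$ and every other set has score at most $d^2-2d$. The gap is at least $|y|$, so the slack is zero. This proves (b).

For (c), convert a pair $(a,\beta)$ into an example as follows. Choose a position $l$ uniformly, and let $j$ be the index of its pair. Set $a_j=a$ if $l$ is the first position of the pair, and $a_j=a-\frac q2e_j$ if it is the second. Draw the other vectors uniformly and report $(l,\beta)$. Rounded pairs give exactly uniform reporting from $y_z(x)$. Random pairs give a uniform label that is independent of $x$.

Run the learner on such examples. On one further example $(x,i)$, compute its prediction $\hat y$ and the statistic
$$T=\mathbf 1[i\in\hat y]\cdot\frac{4d}{2d+|\hat y|}\in[0,2].$$
For rounded pairs, $\mathbb ET$ is the expected F-score, which would be at least $2/3+\delta$. For random pairs, $\mathbb ET=\mathbb E[\,|\hat y|/(2d+|\hat y|)\,]\le2/3$. Accepting with probability $T/2$ distinguishes the two cases with advantage $\delta/2$, contrary to the assumption. ∎

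### Proof of Theorem 6

Choose a prime $\ell\in[k,2k]$, and put $t=\lfloor\delta k\rfloor<k$ and $p=2^{-k}$. Let $\mathcal S$ consist of the graphs, over $k$ fixed points of $\mathbb F_\ell$, of the polynomials of degree at most $t$. These are $k$-subsets of a set of size $k\ell$. Any two share at most $t$ elements, and $|\mathcal S|=\ell^{t+1}\ge k^{\delta k}$.

Let $x$ be uniform in $\{0,1\}^{k\ell}$, with a constant feature appended. For $S\in\mathcal S$, let $E_S$ be the event that $x_j=1$ for all $j\in S$. The true set is $\{1\}$ on $E_S$ and $\{1,2\}$ elsewhere. The unary scores $1$ and $2\sum_{j\in S}(1-x_j)-1$ satisfy (5), and all the constants in (2) can be taken polynomial in $k$.

Let $P_S$ be the law of $(x,i)$. Let $P_0$ be the law under which $x$ is uniform and $i$ is an independent uniform label. The function $\chi_S=dP_S/dP_0-1$ equals $\mathbf 1_{E_S}$ when $i=1$ and $-\mathbf 1_{E_S}$ when $i=2$. In $L^2(P_0)$ we therefore have
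$$\|\chi_S\|^2=p,\qquad0\le\langle\chi_S,\chi_{S'}\rangle\le2^tp^2\quad(S\ne S').$$

Consider a query $f$ with mean $\mu_0$ and variance $v$ under $P_0$. Say that $f$ *detects* $S$ if $\mu_0$ is not a valid answer under $P_S$. If $v=0$, it detects nothing. If it detects $S$, let $\mu$ be its mean under $P_S$, and put $e=|\mu-\mu_0|=|\langle f-\mu_0,\chi_S\rangle|$. Then $e>1/m$ and $me^2>\mu(1-\mu)$, so
$$v\le\mu_0(1-\mu_0)\le\mu(1-\mu)+e\le2me^2.$$

Suppose $f$ detects $J$ sets. Apply Cauchy–Schwarz to $f-\mu_0$ and a suitably signed sum of their functions $\chi_S$. This gives
$$\frac{J^2}{2m}\le Jp+J^22^tp^2\le Jp+\frac{J^2}{4m},$$
where we used $m\le2^{-t}p^{-2}/4$. Hence $J\le4mp\le2^k$.

Every wrong prediction has loss at least $1/3$. A predictor with loss at most $\epsilon=p/12$ therefore errs with probability at most $p/4$. Two distinct targets differ with probability $2p-2\cdot2^{-|S\cup S'|}\ge p$. So each predictor succeeds for at most one $S$.

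For each $S$, use an oracle that answers $\mu_0$ whenever this is valid. Fix the coins of an algorithm that makes at most $Q$ queries. For all but $Q2^k$ sets $S$, its run coincides with the run in which every answer is $\mu_0$. It therefore succeeds for at most $Q2^k+1$ sets. Averaging over the coins gives $|\mathcal S|/2\le Q2^k+1$, which is the stated bound. ∎

## Appendix B

### Training Time

We count arithmetic operations. For model (3), a round of Algorithm 1 takes one maximum flow on $V+2$ nodes, $O(VD+V^2)$ further operations, and one projection. For a general submodular model, the maximum flow is replaced by three submodular minimisations: one for (6) and two in Lemma 8. Our polynomial-time claims assume that $\phi$ can be evaluated, and the projection onto $\Theta$ computed, in polynomial time.

The projection is explicit in the cases used above. For a product of balls, each block is rescaled if it is too long. For model (3) with $\Theta=\{\theta:\theta_{ij}\ge0,\ \|\theta\|\le\Lambda\}$, the negative $\theta_{ij}$ are set to zero, and the result is rescaled if its norm exceeds $\Lambda$. Training then takes $O(N(V^3+VD))$ operations in total.
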